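# Exact Learning Rates for Sparse Shrunk Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse shrunk additive models (SSAM) fit all $d=\binom nk$ interactions of order $k$ among $n$ features, using an $\ell_1$ penalty on kernels centred at the $m$ sample points. The generalization bound of Liu, Chen and Huang (2020) treats $d$ as a constant and is always slower than $m^{-1/2}$. We determine the worst-case excess risk of the same estimator up to constant factors, jointly in $m$ and $d$, for every regularity of the target and every Hölder smoothness of the kernels. The features may have any joint distribution. For fixed $d$ the learning exponent is at least doubled. The rate grows polynomially with $d$ up to an explicit threshold and logarithmically beyond it. The matching lower bound holds for all regularization parameters simultaneously and needs only one active component. We also identify regimes in which no estimator improves on SSAM.

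## 1. Introduction

Sparse additive models (Ravikumar et al., 2009) select nonlinear effects of single features, while shrunk additive models (Kandasamy & Yu, 2016) use interactions without selecting them. Liu et al. (2020) combined these ideas in SSAM. Their main theorem bounds the excess risk by $O(m^{-\gamma})$ with $\gamma<\min\{r,1/2\}$, where $r$ measures the regularity of the regression function.

That theorem does not say whether $\gamma$ is sharp, and its constant depends on $d$. The second point matters because $d$ is large even for moderate $n$. Refined analyses of the coefficient penalty (Guo & Shi, 2013; Shi et al., 2019) concern a single kernel. Fast rates for many kernels usually involve other penalties and an incoherence or compatibility condition (Suzuki, 2011; Tan & Zhang, 2017). Such conditions are hard to justify when the components share features.

This paper settles both the exponent and the dependence on $d$. Its contributions are:

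- An excess risk bound for the unmodified SSAM estimator that is explicit in $m$, $d$ and the size of the target. It needs no incoherence, density or positive definiteness condition.
- A lower bound of the same order, logarithms included. It applies even when the regularization parameter is chosen by an oracle.
- Minimax optimality of SSAM when $r=1/2$, and when $r>1/2$ and $d>\sqrt m$.

## 2. Sparse Shrunk Additive Models

Let $\rho$ be a distribution on $\mathcal X\times[-1,1]$ with $\mathcal X\subset[0,1]^n$, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an independent sample from $\rho$. Write $P$ and $P_m$ for population and sample means, and $\|\cdot\|$ and $\|\cdot\|_m$ for the corresponding $L^2$ norms. Put
$$\mathcal E(f)=P(y-f(x))^2,\qquad \mathcal E_{\mathbf z}(f)=P_m(y-f(x))^2,\qquad f_\rho(x)=\mathbb E[y\mid x].$$

Enumerate the $d=\binom nk$ sets of $k$ features, and let $x^{(j)}$ be the $j$-th subvector of $x$. Given kernels $K^{(j)}$ on $[0,1]^k\times[0,1]^k$, define
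$$f_\alpha(x)=\sum_{j=1}^d\sum_{i=1}^m\alpha_i^{(j)}K^{(j)}(x_i^{(j)},x^{(j)}).$$
The SSAM predictor is $f_{\mathbf z}=f_{\hat\alpha}$, where
$$\hat\alpha\in\arg\min_{\alpha\in\mathbb R^{md}}\big\{\mathcal E_{\mathbf z}(f_\alpha)+\lambda\|\alpha\|_1\big\}.\tag{1}$$
All results below hold for every minimizer.

## 3. Theoretical Analysis

Let $\rho_j$ be the law of $x^{(j)}$. On $L^2(\rho_j)$ define
$$L_j\varphi(v)=\int K^{(j)}(u,v)\varphi(u)\,d\rho_j(u),\qquad \tilde L_j=L_jL_j^*.$$
We integrate over the centre of the kernel, in agreement with the empirical operator in equation (10) of Liu et al. (2020). For symmetric kernels the order of the arguments is immaterial.

**Assumption 1.** For some $r>0$ and $B\ge1$, we have $f_\rho=\sum_j\tilde L_j^rg_j$ with $\sum_j\|g_j\|\le B$.

**Assumption 2.** Let $s>0$ and $s_0=\lceil s\rceil-1$. Each kernel satisfies $|K^{(j)}|\le1$. Its partial derivatives of order at most $s_0$ are bounded by $c_s$, and those of order $s_0$ are $(s-s_0)$-Hölder with constant $c_s$.

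These are the assumptions of Liu et al. (2020), with the size $B$ named and the $\mathcal C^s$ condition written in its usual form on a cube.

**Definition 1.** The projection of $f$ is $\pi(f)=\max\{-1,\min\{f,1\}\}$. The excess risk is $\Delta(f)=\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|^2$.

Set
$$\theta=\min\{2r,1\},\qquad d_*=(B^2m)^{\frac1{1+\theta}},\qquad \eta=\frac{2s\theta}{k+\theta(k+2s)},$$
and
$$\Psi=\frac{d_*}{m}\times\begin{cases}(d/d_*)^{\eta},&d\le d_*,\\ \big(\log(ed/d_*)\big)^{\frac\theta{1+\theta}},&d>d_*.\end{cases}$$
The rate and the regularization level are
$$\mathcal R=\Psi+B^2m^{-\theta},\qquad \lambda_*=B^{-1/\theta}\,\Psi^{\frac{1+\theta}{2\theta}}.$$

**Theorem 1.** There are constants $c_0,C$, depending only on $k,s,c_s$, with the following property. Suppose Assumptions 1 and 2 hold, and take $\lambda=c_0\lambda_*$. For every $0<\delta<1$, with confidence $1-\delta$,
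$$\Delta(\pi(f_{\mathbf z}))\le C\Big[\Psi+B^2\Big(\frac{\log(5/\delta)}m\Big)^{\theta}\Big].$$
In particular, $\mathbb E\,\Delta(\pi(f_{\mathbf z}))\le C\mathcal R$.

No tuning rule improves this order.

**Theorem 2.** There are constants $c,m_0>0$, depending only on $r,k,s,c_s$, with the following property. Let $m\ge m_0$, $n\ge k$ and $B\ge1$, with $B=1$ if $r>1/2$, and suppose $\mathcal R\le1$. Then there are symmetric kernels and a distribution satisfying Assumptions 1 and 2, with $g_j=0$ for $j\ge2$, such that with probability at least $c$,
$$\Delta(\pi(f_{\mathbf z}))\ge c\,\mathcal R\quad\text{for all }\lambda>0\text{ and all minimizers of (1)}.$$

In the following regimes, changing the estimator does not help either.

**Theorem 3.** Let $B=1$ and $\Psi\le1$. Suppose that $r=1/2$, or that $r>1/2$ and $d>\sqrt m$. There are symmetric kernels satisfying Assumption 2 such that
$$\inf_{\hat f}\sup_\rho\mathbb E\,\Delta(\hat f)\ge c\,\mathcal R.$$
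The infimum is over all estimators, the supremum is over distributions satisfying Assumption 1, and $c>0$ depends only on $r,k,s,c_s$.

*Table 1. Exact worst-case order of the excess risk of optimally tuned SSAM, for $B=1$.*

| | $d\le m^{1/(1+\theta)}$ | $d>m^{1/(1+\theta)}$ |
|---|---|---|
| $r\ge\frac12$ | $d^{\frac s{k+s}}\,m^{-\frac{k+2s}{2k+2s}}$ | $\big(\log(ed/\sqrt m)/m\big)^{1/2}$ |
| $r<\frac12$ | $m^{-2r}+\big(d^{2s}/m^{k+2s}\big)^{\frac{2r}{k+2r(k+2s)}}$ | $\big(\log(ed/m^{\frac1{1+2r}})/m\big)^{\frac{2r}{1+2r}}$ |

We now compare these results with the closest analyses.

- **SSAM.** The exponent in Theorem 1 of Liu et al. (2020) is at most $\theta/(2+p)$, where their capacity index satisfies $p\ge p_*:=2k/(k+2s)$. For fixed $d$ and $B$, our exponent is $\min\{\theta,2\theta/(2\theta+p_*)\}$, which is at least twice as large. For pairwise interactions with Lipschitz kernels and $r\ge1/2$, the rate improves from $m^{-1/3}$ to $m^{-2/3}$. Moreover, $\mathcal R\le2(\log(ed)/m)^{\theta/(1+\theta)}$ when $B=1$. Our rate with any polynomial number of components is therefore faster than the earlier rate with fixed $d$.
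- **One kernel.** Shi et al. (2011), Guo & Shi (2013) and Shi et al. (2019) give upper bounds for $d=1$. The entropy exponent $p_*$ for smoothly parameterized dictionaries is due to Siegel & Xu (2024). Theorem 2 covers $d=1$, so no analysis of (1) under Assumptions 1 and 2 can give a uniformly smaller order than ours.
- **Multiple kernel learning.** For Hilbert norm penalties, Suzuki (2011) obtains the upper-left entry of Table 1, plus $d\log d/m$, together with a minimax lower bound. His upper bound assumes incoherence and a sup-norm embedding, and his target lies in the sum of the kernel spaces.
- **High-dimensional additive models.** Rates of order $\sqrt{\log d/m}$ over $\ell_1$ balls of smooth components appear in Yuan & Zhou (2016) and Tan & Zhang (2017), for different estimators. The upper-right entry of Table 1 is the convex aggregation rate of Tsybakov (2003).
- **The Lasso.** Massart & Meynet (2010) derive rates on interpolation spaces, and van de Geer & Lederer (2011) show that small entropy permits a small penalty. Dalalyan et al. (2017) and Zhang et al. (2017) construct fixed designs that are unfavourable for every tuning parameter. Theorem 2 is in that spirit, but concerns the projected predictor with smooth kernels and random centres.

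## 4. Proofs

Constants $c,C$ may change between lines and depend only on the parameters allowed in the theorem being proved. We write $\asymp$ for equality up to such constants.

Let $\varepsilon_i$ be independent fair signs and $\operatorname{Rad}(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}|\frac1m\sum_i\varepsilon_ig(x_i,y_i)|$. We use Talagrand's inequality in the following form (Bartlett et al., 2005, Theorem 2.1). If $\mathcal G$ is a separable class with $|g|\le M$ and $Pg^2\le\sigma^2$, and $t\ge1$, then with probability at least $1-e^{-t}$,
$$\sup_{g\in\mathcal G}|(P-P_m)g|\le C\big(\operatorname{Rad}(\mathcal G)+\sigma\sqrt{t/m}+Mt/m\big).\tag{2}$$
For a single function the first term can be omitted. We also use Hoeffding's inequality, the contraction principle and Dudley's entropy bound (Ledoux & Talagrand, 1991).

Whenever $\Psi\le1$, define $N_*$ as follows. The identities for $\lambda_*$ follow by substitution.
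$$\begin{aligned}d\le d_*:&\quad N_*=m\Psi\in[d,d_*],&&\lambda_*=(d/N_*)^{s/k}m^{-1/2};\\ d>d_*:&\quad N_*=m\Psi/\ell=d_*\ell^{-\frac1{1+\theta}}\in[1,d_*],&&\lambda_*=\sqrt{\ell/m}.\end{aligned}\tag{3}$$
Here $\ell=\log(ed/d_*)$. In the second line $N_*\ge1$, because $\Psi\le1$ forces $\ell\le m$.

### 4.1. Error decomposition

Put $\Delta_{\mathbf z}(f)=\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_\rho)$.

**Proposition 1.** For every $\alpha\in\mathbb R^{md}$, we have $\Delta(\pi(f_{\mathbf z}))\le E_1+2E_2$, where
$$E_1=\Delta(\pi(f_{\mathbf z}))-2\Delta_{\mathbf z}(\pi(f_{\mathbf z}))-2\lambda\|\hat\alpha\|_1,\qquad E_2=\Delta_{\mathbf z}(f_\alpha)+\lambda\|\alpha\|_1.$$

*Proof.* Projection does not increase $\mathcal E_{\mathbf z}$, so (1) gives $\Delta_{\mathbf z}(\pi(f_{\mathbf z}))+\lambda\|\hat\alpha\|_1\le E_2$. □

### 4.2. Sample error

Let $\mathcal F_R$ consist of the finite sums $\sum_i\alpha_iK^{(j_i)}(u_i,x^{(j_i)})$ with arbitrary centres $u_i$ and $\sum_i|\alpha_i|\le R$. For real $N\ge1$, put
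$$\omega(N)=\min\{1,(d/N)^{s/k}\},\qquad \Lambda(N)=1+\log\max\{1,d/N\}.$$
Both functions are nonincreasing.

The next lemma applies Maurey's sampling argument (Pisier, 1981) at each scale, following Ball & Pajor (1990) and Siegel & Xu (2024). We track $d$ and also bound the complexity of the remainder. This avoids the logarithmic loss of an entropy integral.

**Lemma 1.** For $R>0$ and $N\ge1$, there are a finite class $\mathcal N$ and a separable class $\mathcal B$ such that $\mathcal F_R\subset\mathcal N+\mathcal B$ and
$$\log|\mathcal N|\le CN\Lambda,\qquad \sup_{b\in\mathcal B}\|b\|\le\frac{CR\omega}{\sqrt N},\qquad \operatorname{Rad}(\mathcal B)\le CR\omega\sqrt{\frac\Lambda m}.$$

*Proof. Expansion.* Fix $j$. For a dyadic cube $Q\subset[0,1]^k$ with side $2^{-l}$ and centre $u_Q$, let $p_Q(u,v)$ be the Taylor polynomial of degree $s_0$ of $K^{(j)}(\cdot,v)$ at $u_Q$. Then $|K^{(j)}-p_Q|\le C2^{-ls}$ for $u\in Q$.

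Let $Q'$ be the parent of $Q$, with $p_{Q'}=0$ when $l=0$. Equivalence of norms on polynomials gives
$$p_Q(u,v)-p_{Q'}(u,v)=C2^{-ls}\sum_{|\gamma|\le s_0}\big(2^l(u-u_Q)\big)^\gamma\psi_{j,Q,\gamma}(v),\qquad|\psi_{j,Q,\gamma}|\le1.$$
Collect the functions $\psi_{j,Q,\gamma}(x^{(j)})$ of level $l$ into a vector $D_l$ of length $M_l\le Cd2^{lk}$. By telescoping along the cubes containing each centre, every $f\in\mathcal F_R$ has a uniformly convergent expansion
$$f=\sum_{l\ge0}\langle a_l,D_l\rangle,\qquad\|a_l\|_1\le A_l:=CR2^{-ls}.$$

*Sampling.* Let $L\ge0$ be the least integer with $d2^{Lk}\ge N$. Set $N_l=N2^{3s(L-l)}$ for $l<L$ and $N_l=N2^{-s(l-L)}$ for $l\ge L$. Then
$$2^{-Ls}\le\omega,\qquad M_l\le CNe^\Lambda2^{k(l-L)},\qquad\frac{A_l}{\sqrt{N_l}}\le\frac{CR\omega}{\sqrt N}2^{-s|l-L|/2}.\tag{4}$$
Note that $\Lambda=1$ if $L>0$.

Let $q_l$ be the average of $\lfloor N_l\rfloor$ independent random vectors with mean $a_l$, each equal to zero or to $\pm A_l$ times a coordinate vector. Put $q_l=0$ if $N_l<1$. For $b_l=a_l-q_l$, both $\mathbb E\|b_l\|_2^2$ and $\mathbb E\|\langle b_l,D_l\rangle\|^2$ are at most $2A_l^2/N_l$. So at each level some realization satisfies
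$$\|b_l\|_1\le2A_l,\qquad\|b_l\|_2^2+\|\langle b_l,D_l\rangle\|^2\le4A_l^2/N_l.\tag{5}$$
Let $\mathcal N$ consist of all possible sums $\sum_l\langle q_l,D_l\rangle$. Let $\mathcal B$ consist of all sums $\sum_l\langle b_l,D_l\rangle$ subject to (5). The inclusion holds by construction, and the norm bound follows from (4).

*Counting.* The vector $q_l$ has at most $\binom{2M_l+\lfloor N_l\rfloor}{\lfloor N_l\rfloor}$ values. We use $\log\binom{a+b}a\le a\log(e(1+b/a))$, whose right side increases in both variables.

For $l\ge L$, take $a=\lfloor N_l\rfloor$ to bound the logarithm by $CN2^{-s(l-L)}(\Lambda+l-L)$. For $l<L$, take $a=2M_l$ to bound it by $CN2^{-k(L-l)}(1+L-l)$. The sum over $l$ is at most $CN\Lambda$.

*Remainder.* For each entry $\psi$ of $D_l$, let $Z_\psi=\frac1m\sum_i\varepsilon_i\psi(x_i)$. Integrating Hoeffding's inequality gives $\mathbb E(|Z_\psi|-\tau)_+^2\le\frac4me^{-m\tau^2/2}$ for $\tau\ge0$. Also,
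$$|\langle b_l,Z\rangle|\le\tau\|b_l\|_1+\|b_l\|_2\Big(\sum_\psi(|Z_\psi|-\tau)_+^2\Big)^{1/2}.$$
Level $l$ therefore contributes at most
$$2A_l\tau+4A_l\Big(\frac{M_le^{-m\tau^2/2}}{mN_l}\Big)^{1/2}$$
to $\operatorname{Rad}(\mathcal B)$. For $l<L$, the choice $\tau=0$ gives $CR\omega2^{-s(L-l)/2}/\sqrt m$. For $l\ge L$, the choice $\tau^2=\frac2m\log(e+M_l/N_l)$ gives $CR\omega2^{-s(l-L)}\sqrt{(\Lambda+l-L)/m}$. Summing over $l$ completes the proof. □

**Proposition 2.** Fix $N,t\ge1$. With probability at least $1-e^{-t}$, for all $R\ge0$ and $f\in\mathcal F_R$,
$$\Delta(\pi(f))-2\Delta_{\mathbf z}(\pi(f))\le C_1\Big(R\omega\sqrt{\frac\Lambda m}+\frac{N\Lambda+t}m\Big).$$

*Proof.* First fix $R>0$ and apply Lemma 1. Write
$$\mathcal L_f=(y-\pi(f)(x))^2,\qquad \epsilon=CR\omega/\sqrt N,\qquad u=t+\log(2|\mathcal N|).$$
The loss $\mathcal L_f$ lies in $[0,4]$ and is $4$-Lipschitz in $f(x)$. By (2), contraction and a union bound, with probability at least $1-e^{-t}$ every $q\in\mathcal N$ satisfies
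$$\sup_{b\in\mathcal B}|(P-P_m)(\mathcal L_{q+b}-\mathcal L_q)|\le C\big(R\omega\sqrt{\Lambda/m}+\epsilon^2+u/m\big)$$
and
$$|(P-P_m)(\mathcal L_q-\mathcal L_{f_\rho})|\le\tfrac14\Delta(\pi(q))+Cu/m.$$
For $f=q+b$ we have $\Delta(\pi(q))\le2\Delta(\pi(f))+2\epsilon^2$. Also $R\omega\sqrt{\Lambda/m}\le R^2\omega^2/N+N\Lambda/m$. Adding the two estimates and rearranging gives
$$\Delta(\pi(f))-2\Delta_{\mathbf z}(\pi(f))\le C\Big(\frac{R^2\omega^2}N+\frac{N\Lambda+t}m\Big),\qquad f\in\mathcal F_R.\tag{6}$$

Now let $R_0=N\omega^{-1}\sqrt{\Lambda/m}$. Apply (6) with parameters $(2^iR_0,\,2^iN,\,t+i+1)$ for all integers $i\ge0$. The failure probabilities sum to less than $e^{-t}$. Since $\omega$ and $\Lambda$ are nonincreasing, the $i$-th bound is at most $C(2^iN\Lambda(N)+t)/m$. The least $i$ with $R\le2^iR_0$ satisfies $2^i\le1+2R/R_0$, which proves the claim. □

### 4.3. Hypothesis error

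As in Liu et al. (2020), we compare with an empirical version of an integral. Truncating the sum of all the densities at once avoids a union bound over the components.

**Proposition 3.** Let $g=\sum_jL_j\varphi_j$ with $\sum_j\|\varphi_j\|\le R$, where $R>0$, and let $1\le t\le m$. With probability at least $1-4e^{-t}$, there is an $\alpha$ such that
$$\|\alpha\|_1\le CR,\qquad\Delta_{\mathbf z}(f_\alpha)\le C\big(\Delta(g)+(1+R^2)t/m\big).$$

*Proof.* The function $F(x)=\sum_j|\varphi_j(x^{(j)})|$ has $\|F\|\le R$. Let $\chi$ be the indicator of $\{F\le R\sqrt{m/t}\}$, and set $\alpha_i^{(j)}=\chi(x_i)\varphi_j(x_i^{(j)})/m$. Each of the next four estimates fails with probability at most $e^{-t}$.

First, (2) gives $\|\alpha\|_1=P_m(\chi F)\le CR$.

Second, for $w\in\mathcal X$ define
$$G_w(x)=\chi(x)\sum_j\varphi_j(x^{(j)})K^{(j)}(x^{(j)},w^{(j)}).$$
Then $f_\alpha(w)=P_mG_w$ and $|G_w|\le\chi F$. Moreover, $|PG_w-g(w)|\le P(F(1-\chi))\le R\sqrt{t/m}$.

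Given the inputs, the process
$$v\mapsto\frac1m\sum_i\varepsilon_i\chi(x_i)\varphi_j(x_i^{(j)})K^{(j)}(x_i^{(j)},v),\qquad v\in[0,1]^k,$$
has standard deviation at most $\|\varphi_j\|_m/\sqrt m$. Its increments are sub-Gaussian with scale $C\|\varphi_j\|_m|v-v'|^{\min\{s,1\}}/\sqrt m$. By Dudley's bound, its expected absolute supremum is at most $C\|\varphi_j\|_m/\sqrt m$. Summing over $j$ gives $\operatorname{Rad}(\{G_w\})\le CR/\sqrt m$. Hence (2) yields
$$\|f_\alpha-g\|_\infty\le CR\sqrt{t/m}.$$

Third, $|g-f_\rho|\le1+R$, so (2) gives $\|g-f_\rho\|_m^2\le2\Delta(g)+C(1+R^2)t/m$.

Fourth, $\alpha$ depends only on the inputs. Hoeffding's inequality, applied conditionally on them, gives
$$\Delta_{\mathbf z}(f_\alpha)=\|f_\alpha-f_\rho\|_m^2-2P_m[(y-f_\rho)(f_\alpha-f_\rho)]\le2\|f_\alpha-f_\rho\|_m^2+2t/m.$$
The last three estimates give the bound on $\Delta_{\mathbf z}(f_\alpha)$. □

### 4.4. Proof of Theorem 1

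Put $t=\log(5/\delta)$. Since $\Delta(\pi(f_{\mathbf z}))\le4$, we may assume $t\le m$ and $\Psi\le1$. Use Proposition 2 with $N=N_*$. When $d>d_*$ we have $\Lambda(N_*)\le2\ell$. So in both cases of (3),
$$\omega\sqrt{\Lambda/m}\le\sqrt2\,\lambda_*,\qquad N_*\Lambda/m\le2\Psi.$$
With $c_0=\max\{1,C_1\}$ it follows that $E_1\le C(\Psi+t/m)$.

Take a singular system $L_j\tilde e_i=\sigma_ie_i$, where $0<\sigma_i\le1$. For $\mu>0$ set
$$\varphi_j=\sum_{\sigma_i>\mu}\sigma_i^{2r-1}\langle g_j,e_i\rangle\tilde e_i.$$
Then $\|\varphi_j\|\le\mu^{\theta-1}\|g_j\|$ and $\|L_j\varphi_j-\tilde L_j^rg_j\|\le\mu^\theta\|g_j\|$. Proposition 3 applies with $R=B\mu^{\theta-1}$ and $\Delta(g)\le B^2\mu^{2\theta}$.

Choose $\mu=\max\{(\lambda/B)^{1/(1+\theta)},\sqrt{t/m}\}$. Each of $\lambda R$, $R^2t/m$ and $t/m$ is then at most $B^2\mu^{2\theta}$. Therefore
$$E_2\le CB^2\mu^{2\theta}\le C\big(\Psi+B^2(t/m)^\theta\big).$$
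Proposition 1 gives the result, with total failure probability at most $5e^{-t}=\delta$. Since $\lambda$ does not depend on $\delta$, integration gives the bound in expectation. □

### 4.5. Two designs

Fix distinct numbers $a_1,a_2,b_1,b_2\in[0,1/3]$, and use the same symbols for the corresponding constant vectors. For an integer $G\ge1$, identify $\{1,\dots,G\}\times\{-1,0,1\}$ with a grid of $3G$ equally spaced points in $[2/3,1]$.

We shall prescribe symmetric kernel values of size at most $c_1$ at the pairs $(a_i,b_j)$, and of size at most $\kappa=c_1G^{-s}$ at pairs of grid vectors. All values that are not prescribed are zero. Interpolate the values by smooth radial bumps with disjoint supports, of radius $c$ and $c/G$ respectively. The resulting symmetric kernel has $\mathcal C^s$ norm $O(c_1)$. It satisfies Assumption 2 if $c_1\in(0,1]$ is small enough in terms of $k,s,c_s$.

An input has one of six equally likely types: $a_1$, $a_2$, $b_1$, $b_2$, *centre* or *noise*. The first four are the constant vectors. For the last two, draw a uniform cell $v\in\{1,\dots,T\}$ and independent fair signs $\sigma_{q,i}$, for $q\le k$ and $i\le h$.

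For $\nu\in\{1,\dots,h\}^k$ put $\chi_\nu=\prod_q\sigma_{q,\nu_q}$. There are $H=h^k$ such functions. Let $I_v$ be the indicator of the noise type with cell $v$. Put $n'=\lfloor n/k\rfloor$, so that $(2k)^{-k}d\le(n')^k\le d$.

**Design I.** Let $h=n'$, let $G$ be a power of two, and let $T=G^k$. Write cells as $v=(v_1,\dots,v_k)\in\{1,\dots,G\}^k$. Feature $(q,i)$ equals $(v_q,0)$ in the centre type and $(v_q,\sigma_{q,i})$ in the noise type. Component $\nu$ consists of the features $(q,\nu_q)$, $q\le k$. Its kernel, between a centre with cell $v'$ and a noise point with cell $v$, equals $\kappa W_{v'v}\chi_\nu$. Here $W$ is a $T\times T$ Hadamard matrix.

**Design II.** Let $G=1$ and $h2^{T-1}\le n'$. Use the features $(1,i,\xi)$, where $\xi\in\{\pm1\}^T$ has $\xi_1=1$, and the features $(q,i)$ with $2\le q\le k$. There are at most $n$ of them. In the centre type they all equal $(1,0)$. In the noise type they equal $(1,\sigma_{1,i}\xi_v)$ and $(1,\sigma_{q,i})$, respectively. Component $(\nu,\xi)$ consists of $(1,\nu_1,\xi)$ and the $(q,\nu_q)$ with $q\ge2$. Its kernel, between the centre and a noise point, is $c_1$ times the product of the $k$ signs, namely $c_1\xi_v\chi_\nu$.

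In the centre and noise types, unused features equal a fixed grid point.

For any $\xi\in\{\pm1\}^T$, the function $\chi_\nu\sum_v\xi_vI_v$ is a combination of kernels based at centre-type points. The coefficients have $\ell_1$ norm at most
$$\Gamma=\sqrt T/\kappa\ \text{ in Design I},\qquad\Gamma=1/c_1\ \text{ in Design II}.\tag{7}$$
In Design I, expand $\xi$ in the rows of $W$ and use Parseval and Cauchy–Schwarz. In Design II, one kernel suffices.

Suppose $\Psi\le1$. We choose the parameters so that
$$c\,m\Psi\le HT\le m\Psi,\qquad\lambda_*\Gamma\le C\sqrt{T/m}.\tag{8}$$
If $d\le d_*$, take Design I with $G$ the largest power of two satisfying $G^k\le N_*/d$. Then (8) follows from (3).

If $d>d_*$, take Design II with
$$h=\max\{1,\lfloor N_*^{1/k}/(2k)\rfloor\},\qquad T=\min\{\lfloor\ell\rfloor,\,1+\lfloor\log_2(n'/h)\rfloor\}.$$
Here $h\le n'$ and $cN_*\le H\le N_*$. Since $T\ge1$ and $n'/h\ge(d/d_*)^{1/k}/(2k)$, we have $c\ell\le T\le\ell$. Again (8) follows from (3).

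### 4.6. Proof of Theorem 2

**Step 1: a missing centre.** Suppose $\Psi<B^2m^{-\theta}$. Since $\Psi\ge1/m$ by (3), and $B=1$ when $r>1/2$, we have $r\le1/2$.

For this case, put mass $1-1/m$ at $a_1$ and mass $1/m$ at $b_1$. Let the only nonzero prescribed kernel values be $K^{(1)}(a_1,b_1)=K^{(1)}(b_1,a_1)=c_1$. Take $g_1=B\mathbf 1_{a_1}$ and $y=f_\rho(x)$, so that
$$f_\rho=B\big(c_1^2m^{-1}(1-m^{-1})\big)^r\mathbf 1_{a_1}.$$
This is bounded by one because $\mathcal R\le1$. With probability $(1-1/m)^m\ge1/4$, all inputs equal $a_1$. Every $f_\alpha$ then vanishes at $a_1$, so the excess risk is at least $cB^2m^{-\theta}\ge c\mathcal R/2$.

**Step 2: the main construction.** From now on $\Psi\ge B^2m^{-\theta}$, and it suffices to prove the lower bound $c\Psi$. Use the design chosen for (8). Set $\tau=\frac1{32}\sqrt{T/m}$ and $\lambda_0=c_2\lambda_*$, where $c_2\in(0,1]$ is a constant small enough that $\lambda_0\Gamma\le4\tau$.

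Let $\beta=(\lambda_0/(5B))^{1/(1+\theta)}\le1$. Then $c\Psi\le B^2\beta^{2\theta}\le\Psi$. For component 1, additionally prescribe
$$\big(K^{(1)}(a_i,b_j)\big)_{i,j}=A=\frac{c_1}2\begin{pmatrix}2&1\\ \beta&-2\beta\end{pmatrix}.$$
On functions supported on $\{a_1,a_2\}$, the operator $\tilde L_1$ acts as $AA^\top/36=c_3\operatorname{diag}(1,\beta^2)$, where $c_3=5c_1^2/144$. Choose the target as follows.

- If $r\le1/2$, take $g_1=B\mathbf 1_{a_2}$. Then $f_\rho=\epsilon\mathbf 1_{a_2}$ with $\epsilon=c_3^rB\beta^\theta\le1$.
- If $r>1/2$, take $g_1=\mathbf 1_{a_1}$. Then $f_\rho=\epsilon\mathbf 1_{a_1}$ with $\epsilon=c_3^r\le1/2$.

In the noise type, let $y$ be an independent fair sign. Otherwise let $y=f_\rho(x)$. Assumption 1 holds.

On the support of the distribution, kernels based at centre points are supported on noise points, and conversely. The same holds for $\{b_1,b_2\}$ and $\{a_1,a_2\}$. Thus (1) splits into four separate minimizations.

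Let $\Omega$ be the event that the sample contains $b_1$ and all $G^k$ centre-type points. In Design I, (3) gives $\Psi=B^2\big((d/N_*)^{2s/k}/N_*\big)^\theta$. Hence $\Psi\ge B^2m^{-\theta}$ implies $G^{k+2s}\le m$, which also holds in Design II. Therefore
$$\Pr(\Omega^c)\le(m+1)\exp\big(-m^{2s/(k+2s)}/6\big).\tag{9}$$

**Step 3: large $\lambda$.** Let $\lambda>\lambda_0$ and assume $\Omega$.

Suppose $r\le1/2$, and consider the coefficients based at $b_1$ and $b_2$. At zero, the partial derivatives of the loss have size at most $2\epsilon\beta\le2B\beta^{1+\theta}<\lambda$. By convexity, these coefficients vanish in every minimizer. The excess risk is at least $\epsilon^2/6\ge c\Psi$.

Suppose $r>1/2$, so that $\beta^2=\lambda_0/5$. Let $\alpha_1,\alpha_2$ be the total coefficients of component 1 at $b_1,b_2$. Then
$$f_{\mathbf z}(a_1)=c_1(\alpha_1+\alpha_2/2),\qquad f_{\mathbf z}(a_2)=\tfrac\beta2f_{\mathbf z}(a_1)-\tfrac54c_1\beta\alpha_2.$$
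If $|f_{\mathbf z}(a_1)-\epsilon|>\epsilon/2$, the excess risk after projection is at least $\epsilon^2/24\ge c\Psi$.

Otherwise $\epsilon/2\le f_{\mathbf z}(a_1)\le1$. Replace $(\alpha_1,\alpha_2)$ by $(\alpha_1+\alpha_2/2,0)$. This preserves the value at $a_1$ and lowers the penalty by at least $\lambda|\alpha_2|/2$. By the inequality $u^2-w^2\le2|u||u-w|$, it raises the loss by at most $\frac54\beta^2|\alpha_2|=\lambda_0|\alpha_2|/4$. Optimality forces $\alpha_2=0$. Hence $f_{\mathbf z}(a_2)\in[\beta\epsilon/4,1]$, and the excess risk is at least $c\beta^2\ge c\Psi$.

**Step 4: a function that fits the noise.** Put $Z_{\nu v}=P_m(y\chi_\nu I_v)$ and
$$f^\circ=\tau\sum_{\nu,v}\operatorname{sgn}(Z_{\nu v})\chi_\nu I_v,\qquad V=P_m\big(2yf^\circ-(f^\circ)^2\big)-4\tau^2H,$$
with $\operatorname{sgn}0=1$. The variable $mZ_{\nu v}$ has second moment $\zeta=m/(6T)\ge1/6$ and fourth moment at most $\zeta+3\zeta^2\le9\zeta^2$. Hölder's inequality gives $\mathbb E|Z_{\nu v}|\ge1/(8\sqrt{mT})$. Thus $2\,\mathbb EP_m(yf^\circ)\ge8\tau^2H$.

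For the quadratic term, condition on the types and cells of all observations, and fix a cell $v$. For $\nu\ne\nu'$, the vectors $(y_i\chi_\nu(x_i))_i$ and $(y_i\chi_{\nu'}(x_i))_i$, over the noise observations in this cell, are independent uniform sign vectors. Consequently,
$$\mathbb E\Big[\operatorname{sgn}(Z_{\nu v})\operatorname{sgn}(Z_{\nu'v})\sum_i\chi_\nu(x_i)\chi_{\nu'}(x_i)\Big]=\sum_i\big(\mathbb E[\operatorname{sgn}(Z_{\nu v})y_i\chi_\nu(x_i)]\big)^2\le1,$$
by Bessel's inequality. Since $HT\le m$, it follows that
$$\mathbb EP_m(f^\circ)^2\le\tau^2(H+H^2T/m)\le2\tau^2H.$$
Also $V\le2\tau\sqrt{HT}\,\|Z\|_2$ and $\mathbb E\|Z\|_2^2\le H/m$. Altogether,
$$\mathbb EV\ge\frac{HT}{512m},\qquad\mathbb EV_+^2\le\Big(\frac{HT}m\Big)^2.\tag{10}$$

**Step 5: small $\lambda$.** Let $\lambda\le\lambda_0$ and assume $\Omega$. The restriction of $f_{\mathbf z}$ to the noise type has the form $\hat f=\sum_{\nu,v}w_{\nu v}\chi_\nu I_v$. By (7), $f^\circ$ is a competitor whose penalty is at most $\lambda_0\tau H\Gamma\le4\tau^2H$. Hence
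$$V\le P_m(2y\hat f-\hat f^2).$$
Cell $v$ contributes at most $\min\{2\|w_{\cdot v}\|_2\|Z_{\cdot v}\|_2,\ P_mI_v\}$ to the right side. Define
$$X_v=\min\{1,\|w_{\cdot v}\|_2\},\quad U=\frac1T\sum_vX_v^2,\quad Y^2=T\sum_v\big(2\|Z_{\cdot v}\|_2+|(P_m-P)I_v|\big)^2.$$
Treating $\|w_{\cdot v}\|_2\le1$ and $\|w_{\cdot v}\|_2>1$ separately, the contribution of cell $v$ is at most
$$X_v^2/T+X_v\big(2\|Z_{\cdot v}\|_2+|(P_m-P)I_v|\big).$$
So for every $\varepsilon>0$,
$$V\le U+Y\sqrt U\le\big(1+\tfrac1{4\varepsilon}\big)U+\varepsilon Y^2.$$

We have $\mathbb EY^2\le10HT/m$. Take $\varepsilon=1/10240$. By (10), the variable $(V-\varepsilon Y^2)_+$ has mean at least $HT/(1024m)$ and second moment at most $(HT/m)^2$. By the Paley–Zygmund inequality, it exceeds $cHT/m$ on an event $\Omega'$ of probability at least $c$. This event depends neither on $\lambda$ nor on the minimizer. On $\Omega\cap\Omega'$ we obtain $U\ge c\Psi$.

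It remains to account for the projection. Bonami's inequality states that a polynomial $p$ of degree at most $k$ in independent fair signs satisfies $\mathbb Ep^4\le9^k(\mathbb Ep^2)^2$ (O'Donnell, 2014, Chapter 9). Within cell $v$, Paley–Zygmund therefore gives $\hat f^2\ge\|w_{\cdot v}\|_2^2/2$ with probability at least $9^{-k}/4$. Since $f_\rho=0$ on the noise type,
$$\Delta(\pi(f_{\mathbf z}))\ge9^{-k}U/48\ge c\Psi.$$

Steps 3 and 5 cover every $\lambda>0$ on $\Omega\cap\Omega'$. By (9), this event has probability at least $c$ once $m\ge m_0$. □

### 4.7. Proof of Theorem 3

We use a testing argument of the kind used for aggregation by Tsybakov (2003). Here $\theta=B=1$, so $d_*=\sqrt m$, $\lambda_*=\Psi$ and $\mathcal R\le2\Psi$.

Take Design I. The $HT$ functions $\psi_{\nu v'}=\chi_\nu\sum_vW_{v'v}I_v$ are orthogonal, bounded by one, and have squared norm $1/6$. Direct calculation gives
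$$\tilde L_\nu\psi_{\nu v'}=\frac{\kappa^2}{36T}\psi_{\nu v'}.$$
Form $J$ disjoint blocks, each containing $Q$ of these functions.

- If $d\le\sqrt m$, choose $G$ as for (8), with $J=HT$ and $Q=1$.
- If $d>\sqrt m$, choose $G=1$, $J=\min\{H,\lfloor N_*\rfloor\}$ and $Q=\lfloor H/J\rfloor$. Then $J\asymp N_*=\sqrt{m/\ell}$ and $\log(2Q)\asymp\ell$.

Put $\gamma=c_4\sqrt{\log(2Q)/m}$, so that $J\gamma^2\asymp c_4^2\Psi$. Independently in each block, choose one function and one sign uniformly. Let $f_\rho$ be $\gamma$ times the sum of the chosen signed functions.

In the first case $r=1/2$. By (3), $J\le N_*\le\sqrt m\,G^{-s}$, so $\sum_j\|g_j\|=\sqrt6J\gamma/\kappa\le Cc_4$. In the second case, $\sum_j\|g_j\|\le(36/c_1^2)^rJ\gamma\le Cc_4$. In both cases $\|f_\rho\|_\infty\le J\gamma\le Cc_4$. Choose $c_4\le1/2$ so small that Assumption 1 holds and $J\gamma\le1/2$. Let $y\in\{\pm1\}$ have conditional mean $f_\rho$.

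Fix one block and condition on the choices in the others. Let $\mathbb P_1,\dots,\mathbb P_{2Q}$ be the possible laws of the sample, and let $\mathbb P_0$ be the law with this block removed. Then
$$\mathbb E_0\Big(\frac{d\mathbb P_a}{d\mathbb P_0}\Big)^2\le(1+\gamma^2)^m\le\sqrt{2Q}.$$
By Cauchy–Schwarz, any test $\hat a$ has average success probability at most
$$\frac{(2Q)^{1/4}}{2Q}\sum_a\sqrt{\mathbb P_0(\hat a=a)}\le(2Q)^{-1/4}\le2^{-1/4}.$$

Given an estimator, project it onto the span of the block and select the nearest candidate. Distinct candidates have squared distance at least $\gamma^2/3$, so a wrong selection entails squared error at least $\gamma^2/12$ in that span. The spans are orthogonal. The average risk is therefore at least $(1-2^{-1/4})J\gamma^2/12\ge c\mathcal R$. □

## 5. Conclusion

We have determined the worst-case learning rate of SSAM jointly in the sample size and the number of components. For $r\le1/2$ the result is also sharp in the size $B$ of the target. The lower bound shows that the rate stops improving at $r=1/2$, that unsampled centres can cost $m^{-2r}$, and that the estimator pays for inactive components however it is tuned.

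The lower bounds are worst-case statements whose kernels may depend on $m$, $d$ and $B$, so particular kernels can do better. We have not determined the sharp dependence on $B$ for $r>1/2$, or the minimax rate outside the regimes of Theorem 3.

## References

Ball, K. and Pajor, A. The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*. Cambridge University Press, 1990.

Bartlett, P. L., Bousquet, O., and Mendelson, S. Local Rademacher complexities. *Ann. Statist.*, 33, 2005.

Dalalyan, A. S., Hebiri, M., and Lederer, J. On the prediction performance of the Lasso. *Bernoulli*, 23, 2017.

Guo, Z.-C. and Shi, L. Learning with coefficient-based regularization and $\ell^1$-penalty. *Adv. Comput. Math.*, 39, 2013.

Kandasamy, K. and Yu, Y. Additive approximations in high dimensional nonparametric regression via the SALSA. In *ICML*, 2016.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

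Liu, G., Chen, H., and Huang, H. Sparse shrunk additive models. In *ICML*, 2020.

Massart, P. and Meynet, C. An $\ell_1$-oracle inequality for the Lasso. arXiv:1007.4791, 2010.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

Ravikumar, P., Lafferty, J., Liu, H., and Wasserman, L. Sparse additive models. *J. Royal Statist. Soc. B*, 71, 2009.

Shi, L., Feng, Y., and Zhou, D.-X. Concentration estimates for learning with $\ell^1$-regularizer and data dependent hypothesis spaces. *Appl. Comput. Harmon. Anal.*, 31, 2011.

Shi, L., Huang, X., Feng, Y., and Suykens, J. A. K. Sparse kernel regression with coefficient-based $\ell_q$-regularization. *J. Mach. Learn. Res.*, 20(161), 2019.

Siegel, J. W. and Xu, J. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.*, 24, 2024.

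Suzuki, T. Fast learning rate of non-sparse multiple kernel learning and optimal regularization strategies. arXiv:1111.3781, 2011.

Tan, Z. and Zhang, C.-H. Penalized estimation in additive regression with high-dimensional data. arXiv:1704.07229, 2017.

Tsybakov, A. B. Optimal rates of aggregation. In *COLT*, 2003.

van de Geer, S. and Lederer, J. The Lasso, correlated design, and improved oracle inequalities. arXiv:1107.0189, 2011.

Yuan, M. and Zhou, D.-X. Minimax optimal rates of estimation in high dimensional additive models. *Ann. Statist.*, 44, 2016.

Zhang, Y., Wainwright, M. J., and Jordan, M. I. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.*, 11, 2017.
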